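# The Price of Local Averaging in Lipschitz Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local averaging is minimax rate optimal for Lipschitz regression in any fixed dimension. We determine how much it can lose when nothing is assumed about the input space. With $n$ samples, the best averaging rule is within a factor $O(\log^2 n)$ of the minimax risk on every metric space and for every input distribution. For Euclidean inputs of any dimension, the factor is $O(\log n)$. Both bounds are tight. Allowing arbitrary linear estimators barely helps in the worst case: on a torus with the maximum metric, all of them lose a factor $\Omega((\log n/\log\log n)^2)$. The upper bounds follow by rounding a solution of the Lagrangian dual into a family of disjoint Lipschitz bumps.

**Keywords:** Nonparametric regression · Linear smoothers · Minimax risk · Lagrange duality · Random partitions

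## 1 Introduction

Averaging the responses observed at similar inputs is among the oldest prediction methods in statistics and machine learning. Examples include nearest neighbours, kernel smoothers, histograms, and forests whose splits ignore the labels. Formally, let $(\mathcal X,d)$ be a complete separable metric space with a Borel probability measure $\mu$, and let $\mathcal F$ be the set of 1-Lipschitz functions $f:\mathcal X\to[-1,1]$. We observe $n\ge2$ samples
$$Y_i=f(X_i)+\xi_i,\qquad X_i\sim\mu,\quad \xi_i\sim N(0,1),$$
where all the $X_i$ and $\xi_i$ are independent. The minimax risk is
$$R_n=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|_{L_2(\mu)}^2. \tag{1}$$

An estimator is *linear* if $\hat f(x)=\sum_i w_i(x;X_1,\dots,X_n)Y_i$. It is an *averaging rule* if, in addition, $w_i\ge0$ and $\sum_iw_i\le1$; see Stone [17]. Restricting (1) to these classes defines $R_n^{\rm lin}$ and $R_n^{\rm avg}$, so that $R_n\le R_n^{\rm lin}\le R_n^{\rm avg}$. In all three quantities the estimator may depend on $(\mathcal X,d,\mu)$. Other Lipschitz constants, and Hölder exponents below one, are covered by changing the metric.

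Averaging attains the classical minimax rate $n^{-2/(m+2)}$ on $[0,1]^m$ [18], and Kpotufe [11] proved corresponding upper and lower bounds for doubling measures. These comparisons treat the dimension as a constant. They leave open how large $R_n^{\rm avg}/R_n$ and $R_n^{\rm lin}/R_n$ can be as functions of $n$ alone.

The closest earlier result is due to Javanmard and Zhang [8]. They showed that projection estimators are within $O(\log N)$ of minimax on a symmetric polytope with $N$ facets. Their motivating example was a Lipschitz function observed at arbitrary points, for which they obtained a factor $O(\log n)$. That bound concerns the error at the observed points and uses signed weights. It does not cover (1), where the Lipschitz constraints involve the whole input space. Our contributions are as follows.

1. In Section 2 we prove that $R_n^{\rm avg}=O(\log^2n)\,R_n$ for every $(\mathcal X,d,\mu)$. For subsets of a Hilbert space the factor improves to $O(\log n)$.
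2. In Section 3.1 we show that both bounds are attained. The worst-case price of averaging is therefore $\Theta(\log^2n)$ on metric spaces and $\Theta(\log n)$ on Euclidean spaces.
3. In Section 3.2 we give a space with $R_n^{\rm lin}\ge1/4$ and $R_n=O((\log\log n/\log n)^2)$. The worst-case price of linearity is therefore $(\log n)^{2-o(1)}$.

Linear estimators have also been studied for other constraints. They are nearly optimal on orthosymmetric quadratically convex sets [6], and polynomially suboptimal on some Besov balls [5]. Neykov [14] studies bodies with a small type 2 constant, a condition that Lipschitz balls fail in general. Austin [2] proved that Lipschitz functions for the maximum metric are close to functions of boundedly many coordinates. Section 3.2 requires a quantitative form of this kind of sparsity.

## 2 Duality for Local Averaging

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. The *Hilbert case* is the case where $\mathcal X$ is a closed subset of a separable Hilbert space. We set
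$$\beta=\sqrt{\ln n}\ \text{ in the Hilbert case},\qquad \beta=\ln n\ \text{ otherwise}.$$

Let $r(w,f)$ be the risk of the averaging rule $w$ at $f$. Given $f_1,\dots,f_N\in\mathcal F$, consider the following problem, with value $p^*$.

---
$$\underset{w,\ \epsilon}{\text{Minimize}}\ \ \epsilon\qquad\text{subject to}\quad r(w,f_j)\le\epsilon,\quad j=1,\dots,N. \tag{Primal}$$

---

### 2.1 Lagrangian Dual

Attach a multiplier $\pi_j\ge0$ to each constraint. Eliminating $\epsilon$ forces $\sum_j\pi_j=1$, and the dual function is
$$g(\pi)=\inf_w\sum_j\pi_j\,r(w,f_j).$$
This is the usual passage to a least favourable prior. Sheth, Garg and Dasgupta [16] use the same dualization for worst-case subspace approximation, where the multipliers define a weighted second moment matrix. Here they will define a pseudometric.

**Lemma 1.** $R_n^{\rm avg}\le\sup_\pi g(\pi)$, where $\pi$ ranges over finitely supported probability measures on $\mathcal F$.

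*Proof.* Averaging rules form a convex set, and $r(\cdot,f)$ is convex. Hence the vectors in $\mathbb R^N$ that dominate $(r(w,f_j))_j$ for some $w$ form a convex set. This set is disjoint from $\{z:\max_jz_j<p^*\}$. A separating hyperplane gives a probability vector $\pi$ with $g(\pi)\ge p^*$.

Every sequence in $\mathcal F$ has a pointwise convergent subsequence, so $\mathcal F$ is totally bounded in $L_2(\mu)$. Since $(\sum_iw_ih(X_i))^2\le\sum_ih(X_i)^2$, the map $f\mapsto r(w,f)^{1/2}$ is $(1+\sqrt n)$-Lipschitz in $L_2(\mu)$ for every $w$. It remains to take $f_1,\dots,f_N$ to be an arbitrarily fine net. ∎

Fix $\pi$ for the rest of this section, and define
$$d_\pi(x,y)^2=\sum_j\pi_j\,(f_j(x)-f_j(y))^2 .$$
Then $d_\pi\le\min(d,2)$. We write $B_\pi(x,t)$ and $B(x,t)$ for closed balls in $d_\pi$ and $d$, respectively. Let
$$\rho(x)=\min\{t>0:\ nt^2\mu(B_\pi(x,t))\ge1\}.$$
The minimum exists by right continuity, and $n^{-1/2}\le\rho\le2$. The inclusion $B_\pi(x,t)\subseteq B_\pi(y,t+d(x,y))$ shows that $\rho$ is 1-Lipschitz.

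**Lemma 2.** $g(\pi)\le3\int\rho^2\,d\mu$.

*Proof.* Predict at $x$ by averaging the responses with $X_i\in B_\pi(x,\rho(x))$, and predict $0$ if there are none. Let $K$ be their number, and let $q$ be the mass of this ball.

If $K\ge1$, the variance is $1/K$, and the $\pi$-average of the squared bias is at most $\rho(x)^2$ by Jensen's inequality. If $K=0$, the squared error is at most $1$. The average error at $x$ is therefore at most
$$\rho(x)^2+\mathbb E\frac{2}{K+1}\le\rho(x)^2+\frac2{nq}\le3\rho(x)^2.\qquad∎$$

### 2.2 Random Partitions from a Dual Solution

We want to show that every estimator pays $c\beta^{-2}\int\rho^2d\mu$. For this we cut $\mathcal X$ into cells of small mass, while keeping most points away from the other cells. Lee, Oveis Gharan and Trevisan [13] use random partitions in a similar way to turn a spectral embedding into disjointly supported functions.

A first obstacle is that $d_\pi(x,y)$ may be due to a few functions of tiny total weight. A sample from $\pi$ would then fail to separate $x$ from $y$. We overcome this by taking maxima, in the spirit of max-stable sketches [1].

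Given $o\in\mathcal X$ and $0<t\le2$, call a pair $(x,y)$ *admissible* if
$$d_\pi(x,o)\le t\qquad\text{and}\qquad t/2<d_\pi(x,y)\le t.$$

**Lemma 3.** There is a random 1-Lipschitz function $u:\mathcal X\to[0,2]$ such that $\Pr(|u(x)-u(y)|\ge t/8)\ge c$ for every admissible pair.

*Proof.* For $\sigma=\pm1$, let $\Delta_{j,\sigma}(z)=\sigma(f_j(z)-f_j(o))$. Draw a Poisson process of triples $(j,\sigma,\tau)$ with $0<\tau\le2$, with intensity $\pi_jt^{-2}\tau\,d\tau$ for each $(j,\sigma)$. Define
$$u(z)=\max_{(j,\sigma,\tau)}\big(\Delta_{j,\sigma}(z)-\tau\big)_+ ,$$
where the maximum is over the points of the process, and is $0$ if there are none. This function is 1-Lipschitz.

Let $A_z$ be the set of triples with $\tau<\Delta_{j,\sigma}(z)$, and $A'_z$ the set with $\tau\le\Delta_{j,\sigma}(z)-t/8$. The intensity of $A_z$ is $d_\pi(z,o)^2/(2t^2)$, which is at most $2$ for $z\in\{x,y\}$.

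Put $\delta_j=|f_j(x)-f_j(y)|$. For at least one sign $\sigma$, the positive parts of $\Delta_{j,\sigma}(x)$ and $\Delta_{j,\sigma}(y)$ differ by at least $\delta_j/2$. Also, $\int_b^{b+a}\tau\,d\tau\ge a^2/2$ for $a,b\ge0$. Hence the intensities of $A'_x\setminus A_y$ and $A'_y\setminus A_x$ sum to at least
$$\frac1{2t^2}\sum_j\pi_j\Big(\frac{\delta_j}2-\frac t8\Big)_+^2\ \ge\ \frac1{2t^2}\Big(\frac{d_\pi(x,y)}2-\frac t8\Big)^2\ \ge\ \frac1{128}.$$
The first inequality is the triangle inequality in $L_2(\pi)$.

Suppose that $A'_x\setminus A_y$ has intensity at least $1/256$; the other case is symmetric. With probability at least $e^{-2}(1-e^{-1/256})$, the process hits this set and misses $A_y$. In that event $u(x)\ge t/8$ and $u(y)=0$. ∎

In the Hilbert case we also need the regularization theorem of Lasry and Lions [12]. It states that for every bounded 1-Lipschitz function $u$ on a Hilbert space and every $\eta>0$, there is a differentiable 1-Lipschitz function $v$ such that $|u-v|\le\eta$ and $\nabla v$ is $(C/\eta)$-Lipschitz.

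The next construction uses correlated sampling [10] and is a Gaussian version of ball carving [4]. For a partition $Q$, we write $Q(x)$ for the cell containing $x$.

**Lemma 4.** Given $o$ and $t$, there is a random finite Borel partition $Q$ of $\mathcal X$ with the following properties.

(A) $\Pr(Q(x)=Q(y))\le n^{-13}$ for every admissible pair.

(B) $\Pr(B(x,s)\not\subseteq Q(x))\le C\beta s/t$ for every $x\in\mathcal X$ and $s>0$.

*Proof.* Take $u$ from Lemma 3. In the general case let $v=u$. In the Hilbert case, extend the $f_j$, and hence $u$, to bounded 1-Lipschitz functions on the whole space. Then let $v$ be the regularization of $u$ with $\eta=t/32$. In both cases,
$$\Pr(|v(x)-v(y)|\ge t/16)\ge c \tag{2}$$
for admissible pairs.

Take $M=\lceil C\ln n\rceil$ independent copies of $v$, and set $\Phi=(v_1,\dots,v_M)/t$. With $\varphi$ the standard Gaussian density on $\mathbb R^M$, let
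$$G_x=\{(z,h):0<h<\varphi(z-\Phi(x))\}.$$
Since $\Phi$ is bounded, $\bigcup_xG_x$ has finite volume and $\bigcap_xG_x$ contains a set of positive volume. Draw independent uniform points from the union, and label $x$ by the index of the first point that falls in $G_x$. Almost surely only finitely many labels occur. They define $Q$.

**Part (A).** Condition on $\Phi$. The point selected by $x$ is uniform in $G_x$, which has volume one. The labels of $x$ and $y$ can agree only if this point lies in $G_y$. This has probability
$$\int\min\{\varphi(z-\Phi(x)),\varphi(z-\Phi(y))\}\,dz\le e^{-\|\Phi(x)-\Phi(y)\|^2/8},$$
where we bounded the minimum by the geometric mean. By (2) and independence, the expectation of the right side is at most $(1-c)^M$. This is at most $n^{-13}$ if the constant in $M$ is large enough.

**Part (B).** Condition on $\Phi$ again. Let $A=\{\Phi(y)-\Phi(x):y\in B(x,s)\}$ and $a_*=\sup_{a\in A}\|a\|\le\sqrt M s/t$. For a standard Gaussian vector $\gamma$, put
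$$Z=\sup_{a\in A}|\langle\gamma,a\rangle|,\qquad W=Z+a_*^2/2 .$$
For all $a\in A$ we have $e^{-W}\le\varphi(\gamma-a)/\varphi(\gamma)\le e^W$.

The ball lies in one cell if the first point that falls in $\bigcup_{y\in B(x,s)}G_y$ lies in all of these sets. The probability of this is at least
$$\frac{\mathbb Ee^{-W}}{\mathbb Ee^{W}}\ge\exp(-2\,\mathbb EW-a_*^2/2).$$
Here we used Jensen's inequality in the numerator, and Gaussian concentration for the $a_*$-Lipschitz function $W$ in the denominator. So the ball is cut with probability at most $2\,\mathbb EZ+2a_*^2$.

In the general case, each coordinate of $a\in A$ is at most $s/t$ in absolute value, so $\mathbb EZ\le Ms/t$. In the Hilbert case,
$$|v_j(y)-v_j(x)-\langle\nabla v_j(x),y-x\rangle|\le Cs^2/t\qquad\text{for }y\in B(x,s),$$
and therefore
$$\mathbb EZ\le\frac st\,\mathbb E\Big\|\sum_j\gamma_j\nabla v_j(x)\Big\|+\frac{CMs^2}{t^2}\le\frac{\sqrt Ms}t+\frac{CMs^2}{t^2}.$$
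In both cases the cut probability is at most $C(\theta+\theta^2)$, where $\theta=\beta s/t$. This proves (B) for $\theta\le1$, and (B) is trivial otherwise. ∎

We now apply Lemma 4 at successively finer scales.

**Lemma 5.** Let $t$ be a power of two with $1/(4\sqrt n)\le t\le1$. Let $s_t=c_1t/\beta$, where $c_1$ is a sufficiently small absolute constant, so that in particular $s_t\le t/2$. There is a random finite Borel partition $P$ such that, for each $x$, with probability at least $1/2$,
$$B(x,s_t)\subseteq P(x)\qquad\text{and}\qquad\mu(P(x))\le\mu(B_\pi(x,t))+1/n .$$

*Proof.* Let $t_i=2^{1-i}$, and define $I$ by $t_I=t$. Then $1\le I\le2n$. Start with $P_0=\{\mathcal X\}$. To obtain $P_{i+1}$ from $P_i$, leave the cells of mass at most $1/n$ unchanged. For every other cell $S$, draw $o\sim\mu(\cdot\mid S)$, and refine $S$ by an independent partition from Lemma 4 with parameters $o$ and $t_i$. Set $P=P_I$.

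Fix $x$. By Lemma 4(B), the probability that $B(x,s_t)$ is ever cut is at most
$$C\beta s_t\sum_{i<I}t_i^{-1}\le Cc_1\le1/4 .$$

Let $\delta=1/(8nI^2)$. Call stage $i$ *good* if
$$\mu(P_i(x))\le1/n\qquad\text{or}\qquad\mu(P_i(x)\setminus B_\pi(x,t_i))\le i\delta .$$
Stage $0$ is good, and the first alternative persists once it holds. Suppose that only the second holds at stage $i$. Then the centre drawn for $P_i(x)$ satisfies $d_\pi(x,o)>t_i$ with probability at most $nI\delta=1/(8I)$.

Otherwise $(x,y)$ is admissible for every $y$ with $t_{i+1}<d_\pi(x,y)\le t_i$. By Lemma 4(A) and Markov's inequality, the mass of such $y$ remaining in the cell of $x$ exceeds $\delta$ with probability at most $n^{-13}/\delta$. This is at most $1/(8I)$, because $64nI^3\le512n^4\le n^{13}$.

If neither failure occurs, stage $i+1$ is good. Hence stage $I$ is good with probability at least $3/4$. Since $I\delta\le1/n$, the lemma follows. ∎

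### 2.3 Approximation Guarantee

**Theorem 1.** For every $(\mathcal X,d,\mu)$ and every $n\ge2$,
$$R_n^{\rm avg}\le C(\ln n)^2\,R_n .$$
In the Hilbert case, $R_n^{\rm avg}\le C(\ln n)\,R_n$.

*Proof.* By Lemmas 1 and 2, it suffices to show that for every $\pi$,
$$R_n\ge c\beta^{-2}\int\rho^2\,d\mu. \tag{3}$$

The sets $\mathcal X_t=\{x:2t\le\rho(x)<4t\}$, with $t$ as in Lemma 5, cover $\mathcal X$. Keep either the even or the odd powers of two, whichever carry at least half of $\int\rho^2d\mu$. For each retained $t$, draw a partition from Lemma 5. For each of its cells $S$ with $\mu(S)\le2/(nt^2)$, define
$$S^\circ=\{x\in\mathcal X_t:B(x,s_t)\subseteq S\},\qquad b_S=(s_t-d(\cdot,S^\circ))_+ ,$$
omitting cells with $S^\circ=\emptyset$.

Each $b_S$ is 1-Lipschitz and vanishes outside $S$, so $\|b_S\|^2\le s_t^2\mu(S)\le1/(2n)$. It is positive only where $1.5t<\rho<4.5t$. Retained scales differ by a factor of at least four, so the sets $\{b_S>0\}$ are pairwise disjoint, across scales as well as within a scale. Consequently
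$$f_\sigma=\tfrac12\sum_S\sigma_Sb_S$$
belongs to $\mathcal F$ for every choice of signs $\sigma$.

We apply Assouad's argument with uniform signs. Fix all signs except $\sigma_S$. The two laws of the sample have Kullback–Leibler divergence $n\|b_S\|^2/2\le1/4$, so their total variation distance is at most $1/2$. For any estimate, the two losses on $\{b_S>0\}$ sum to at least $\|b_S\|^2/2$. The average expected loss on this set is thus at least $\|b_S\|^2/8$. Summing over $S$ gives
$$R_n\ge\frac18\int\sum_Sb_S^2\,d\mu .$$

If $x\in\mathcal X_t$, then $t<\rho(x)$, and so $\mu(B_\pi(x,t))<1/(nt^2)$. By Lemma 5, with probability at least $1/2$ the point $x$ lies in one of the sets $S^\circ$. In that event $b_S(x)=s_t\ge c_1\rho(x)/(4\beta)$. Taking expectations over the partitions proves (3). ∎

## 3 Fourier Estimators on the Torus

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We give $\mathbb T^m$ the uniform probability measure and consider two metrics on it.

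- In $\mathbb T^m_\infty$, the distance is the largest arc distance in any coordinate.
- In $\mathbb T^m_2$, the distance is Euclidean after embedding each circle as the unit circle in $\mathbb R^2$. This is a Hilbert case.

A 1-Lipschitz function satisfies $\|\nabla f\|_1\le1$ almost everywhere on the first space, and $\|\nabla f\|_2\le1$ on the second.

In this section $\hat f(k)$, $k\in\mathbb Z^m$, denotes a Fourier coefficient. We measure the size of a frequency by
$$\psi(k)=\sum_j|k_j|^{1/2}.$$
Let $H_t$ be the Fourier multiplier $e^{-t\psi}$. It is convolution with a probability measure, namely a product of wrapped symmetric $1/2$-stable laws. Hence it does not increase Lipschitz constants. We also fix an absolute constant $\lambda$ with
$$\sum_{k\in\mathbb Z\setminus\{0\}}e^{-\lambda|k|^{1/2}}\le\frac1{100}. \tag{4}$$

### 3.1 Tightness for Averaging Rules

**Lemma 6.** For $f\in\mathcal F$ and $r>0$, let $T(r)=\sum_{\psi(k)>r}|\hat f(k)|^2$.

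(A) On $\mathbb T_2^m$, $T(r)\le1/r$.

(B) On $\mathbb T_\infty^m$, $T(r)\le C/r^2$.

*Proof.* **Part (A).** We have $\psi(k)\le\|k\|_2^2$ and $\sum_k\|k\|_2^2|\hat f(k)|^2=\mathbb E\|\nabla f\|_2^2\le1$.

**Part (B).** For real $a$ and $b$, we have $(a-b)^2\le2\,\big|a|a|-b|b|\big|$. So a real Lipschitz function $h$ on $\mathbb T$ satisfies
$$\mathbb E\,(h(x+s)-h(x))^2\le4s\,\mathbb E|hh'|\qquad(s>0).$$
Integrate this against $s^{-3/2}ds$ on $(0,\pi)$, and use $\int_0^\pi|e^{iks}-1|^2s^{-3/2}ds\ge c|k|^{1/2}$. We obtain
$$\sum_k|k|^{1/2}|\hat h(k)|^2\le C\,\mathbb E|hh'|.$$
Applying this in each coordinate gives, for real Lipschitz $h$ on $\mathbb T_\infty^m$,
$$\sum_k\psi(k)|\hat h(k)|^2\le C\,\mathbb E\big[|h|\,\|\nabla h\|_1\big]\le C\,{\rm Lip}(h)\,\|h\|_2. \tag{5}$$

Let $K=\sup_{r>0}r^2T(r)$. It is finite because $\psi(k)^2\le m\|k\|_2^2$. The function $h=({\rm Id}-H_{1/r})^2f$ is 4-Lipschitz, and
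$$\|h\|_2^2\le\sum_k\min\{1,\psi(k)/r\}^4|\hat f(k)|^2=\frac4{r^4}\int_0^rs^3T(s)\,ds\le\frac{2K}{r^2}.$$
For this $h$, the left side of (5) is at least $(1-1/e)^4\,rT(r)$. Thus $r^2T(r)\le C\sqrt K$ for every $r$. Taking the supremum over $r$ shows that $K$ is bounded by an absolute constant. ∎

**Theorem 2.** Let $n\ge2$ and $m=\lceil8\ln(2n)\rceil$. Then $R_n^{\rm avg}\ge1/16$ on both tori, whereas
$$R_n\le\frac C{(\ln n)^2}\ \text{ on }\mathbb T_\infty^m,\qquad R_n\le\frac C{\ln n}\ \text{ on }\mathbb T^m_2 .$$

*Proof.* Fix a test point $x$. By Hoeffding's inequality, with probability at least $1-ne^{-m/8}\ge1/2$, every sample $X_\ell$ satisfies
$$\frac1m\sum_j\cos(X_{\ell j}-x_j)\le\frac12. \tag{6}$$
The functions $\cos x_j$ and $\sin x_j$ belong to $\mathcal F$ for both metrics. Given the inputs, the squared biases of an averaging rule on these two functions sum to $|z_j|^2$, where
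$$z_j=e^{ix_j}-\sum_\ell w_\ell e^{iX_{\ell j}} .$$
We have $|z_j|\ge1-\sum_\ell w_\ell\cos(X_{\ell j}-x_j)$, so (6) gives $\frac1m\sum_j|z_j|\ge1/2$. The squared bias, averaged over the $2m$ functions, is then at least $1/8$. This proves $R_n^{\rm avg}\ge1/16$.

For the upper bounds, take $r=\ln n/(4\lambda)$. By (4) and $m\le18\ln n$,
$$\#\{k:\psi(k)\le r\}\le e^{\lambda r}\sum_ke^{-\lambda\psi(k)}\le n^{1/4}(1.01)^m\le\sqrt n .$$
Estimate these coefficients by
$$\tilde f(k)=\frac1n\sum_\ell Y_\ell\,e^{-i\langle k,X_\ell\rangle}, \tag{7}$$
and all others by zero. Each estimate (7) is unbiased and has variance at most $2/n$. The risk is at most $T(r)+2/\sqrt n$, and Lemma 6 completes the proof. ∎

### 3.2 A Gap for All Linear Estimators

The Fourier estimator in Theorem 2 is itself linear. To separate linear from nonlinear estimators, we increase $m$ and show that only a few of the low frequencies matter for any given $f$.

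We use the convexity inequality of Ricard and Xu [15]: for $1<p\le2$ and complex $h\in L_p$ of a probability space,
$$|\mathbb Eh|^2+(p-1)\|h-\mathbb Eh\|_p^2\le\|h\|_p^2. \tag{8}$$

**Lemma 7.** If $0<\alpha\le1/6$ and $1/p=1/2+\alpha$, then $\|H_{\lambda\alpha}h\|_2\le\|h\|_p$ on $\mathbb T^m$, for every $m$.

*Proof.* Let $m=1$ and $h_0=h-\mathbb Eh$. Hölder's inequality, the Hausdorff–Young inequality and (4) give
$$\|H_{\lambda\alpha}h_0\|_2\le\Big(\sum_{k\ne0}e^{-\lambda|k|^{1/2}}\Big)^{\alpha}\|\hat h_0\|_{p/(p-1)}\le100^{-\alpha}\|h_0\|_p .$$
Since $100^{-2\alpha}\le e^{-5\alpha}\le\frac{1-2\alpha}{1+2\alpha}=p-1$, the claim follows from (8). As $p\le2$, it extends to products by Minkowski's integral inequality. ∎

The next lemma is an inequality of Bohnenblust–Hille type. Combining mixed norms with hypercontractivity is standard for such inequalities [3]. Repeated random splitting of the variables is used by Kelman, Kindler, Lifshitz, Minzer and Safra [9].

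**Lemma 8.** For every $m$, every $f\in\mathcal F$ on $\mathbb T_\infty^m$, every integer $r\ge2$ and every $0<\delta\le1$,
$$\sum_{\psi(k)\le r}\min\{|\hat f(k)|^2,\delta^2\}\le r^C\delta^{c/r}.$$

*Proof.* Write $\|k\|_0$ for the number of nonzero entries of $k$. Let $\mathsf S(s,\alpha,\kappa,B)$ be the statement that, in every dimension and for every $f\in\mathcal F$,
$$\sum_{\|k\|_0\le s}\big(e^{-\kappa\psi(k)}|\hat f(k)|\big)^p\le B^p,\qquad\text{where }\frac1p=\frac12+\alpha .$$

*Base case.* We have $|\hat f(0)|\le1$ and $|\hat f(\ell e_j)|\le\mathbb E|\partial_jf|/|\ell|$ for $\ell\ne0$. Also $\sum_j\mathbb E|\partial_jf|\le1$. Hence
$$\sum_{\|k\|_0\le1}|\hat f(k)|^{3/2}\le1+2\zeta(3/2)\le8,$$
which is $\mathsf S(1,1/6,0,4)$.

*Inductive step.* For an integer $s\ge2$, put $s'=\min\{s-1,\lfloor s/2+\sqrt s\rfloor\}$. We claim that, for $0<\alpha\le1/6$,
$$\mathsf S(s',\alpha,\kappa,B)\ \Longrightarrow\ \mathsf S\Big(s,\frac\alpha2,\frac{\kappa+\lambda\alpha}2,2B\Big). \tag{9}$$

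Split the coordinates into two groups, and write $k=(a,b)$ accordingly. Define
$$U_{ab}=e^{-\kappa\psi(a)-\lambda\alpha\psi(b)}\,|\hat f(a,b)|\,\mathbf 1\{\|a\|_0\le s'\},$$
and define $V_{ab}$ with the roles of the groups exchanged.

Let $F_a(z)$ be the $a$-th Fourier coefficient of the restriction $f(\cdot,z)$. Every such restriction is 1-Lipschitz and bounded by one. By Lemma 7 and the hypothesis,
$$\sum_a\Big(\sum_bU_{ab}^2\Big)^{p/2}=\sum_{\|a\|_0\le s'}e^{-p\kappa\psi(a)}\|H_{\lambda\alpha}F_a\|_2^p\le\mathbb E_z\sum_{\|a\|_0\le s'}e^{-p\kappa\psi(a)}|F_a(z)|^p\le B^p .$$
Likewise $\sum_b(\sum_aV_{ab}^2)^{p/2}\le B^p$. Since $p\le2$, Minkowski's inequality turns this into $\sum_a(\sum_bV_{ab}^p)^{2/p}\le B^2$.

Let $1/q=1/2+\alpha/2$, the average of $1/p$ and $1/2$. Hölder's inequality, first in $b$ and then in $a$, gives
$$\sum_{a,b}(U_{ab}V_{ab})^{q/2}\le B^q. \tag{10}$$
The summand equals $\big(e^{-(\kappa+\lambda\alpha)\psi(k)/2}|\hat f(k)|\big)^q$ whenever $\|a\|_0\le s'$ and $\|b\|_0\le s'$.

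Now choose the split uniformly at random. For each $k$ with $\|k\|_0\le s$, these two conditions hold with probability at least $1/2$. This is immediate if $s'=s-1$, and follows from Chebyshev's inequality otherwise. Averaging (10) over the split proves (9).

*Iteration.* Let $L$ be the number of steps $s\mapsto s'$ that lead from $r$ to $1$. Since $s'\ge s/2$, we have $L\ge\log_2r$. Since $\sqrt{s'}\le(\sqrt s+1)/\sqrt2$, the value after $\lceil\log_2r\rceil$ steps is at most $11$. So $L\le\log_2r+11$.

Applying (9) $L$ times to the base case gives $\mathsf S(r,\alpha,\kappa,B)$ with
$$\alpha=2^{-L}/6,\qquad\kappa=L\lambda\alpha,\qquad B=4\cdot2^L .$$
Thus $2-p\ge c/r$, $\kappa r\le C\ln r$ and $B\le Cr$. As $\|k\|_0\le\psi(k)$, it follows that $\sum_{\psi(k)\le r}|\hat f(k)|^p\le r^C$. The lemma now follows from $\min\{y^2,\delta^2\}\le\delta^{2-p}y^p$ for $y\ge0$. ∎

Following Eskenazis and Ivanisvili [7], we turn this inequality into a learning guarantee by thresholding.

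**Theorem 3.** On $\mathbb T_\infty^{2n}$, for all sufficiently large $n$,
$$R_n^{\rm lin}\ge\frac14\qquad\text{and}\qquad R_n\le C\Big(\frac{\ln\ln n}{\ln n}\Big)^2 .$$

*Proof.* Consider a linear estimator of finite risk, and condition on its inputs. Its mean lies in the span of the $n$ weight functions, which does not depend on $f$. The $2n$ functions $\cos x_j$ belong to $\mathcal F$, are orthogonal, and have squared norm $1/2$. Their average squared distance to any subspace of dimension at most $n$ is at least $1/4$. This proves the first claim.

For the second, let $r=\lfloor c_2\ln n/\ln\ln n\rfloor$ for a small absolute constant $c_2$, and let $\delta=n^{-1/4}$. A frequency with $\psi(k)\le r$ has at most $r$ nonzero entries, each at most $r^2$ in absolute value. So there are at most $(1+4nr^2)^r\le e^{C\ln^2n}$ such frequencies.

The real and imaginary parts of (7) are averages of independent variables with bounded subgaussian norm. By a union bound, $|\tilde f(k)-\hat f(k)|\le\delta$ for all these $k$, except with probability at most $e^{C\ln^2n-c\sqrt n}\le1/n$.

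Keep the coefficients with $\psi(k)\le r$ and $|\tilde f(k)|>2\delta$, and clip the resulting real function to $[-1,1]$. On the event above, before clipping, the error in each coefficient with $\psi(k)\le r$ is at most $3\min\{|\hat f(k)|,\delta\}$. Clipping does not increase the loss, and keeps it at most $4$. Lemmas 6 and 8 therefore bound the risk by
$$\frac C{r^2}+9r^Cn^{-c/(4r)}+\frac4n .$$
Finally, $n^{-c/(4r)}\le(\ln n)^{-c/(4c_2)}\le r^{-C-2}$ when $c_2$ is small enough. ∎

## 4 Key Insights

1. **The given metric can be the wrong one to average in.** Take $[0,1]\times S^{D-1}$ with the uniform measure and the maximum of the two distances, and let $D\to\infty$. With probability tending to one, all distances among the samples and the test point are determined by the sphere. A rule whose weights depend only on these distances has risk at least $1/12-o(1)$ when $f$ is the first coordinate. Yet every $f\in\mathcal F$ is within $O(D^{-1/2})$ in $L_2$ of a 1-Lipschitz function of that coordinate, so binning it gives risk $O(n^{-2/3})$. The pseudometric $d_\pi$ discards such irrelevant distances.

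2. **Cancellation of gradients accounts for the two exponents.** About $\log n$ features are needed to cut out the small cells. In a general metric space, one short step can move all of them adversarially. In a Hilbert space their gradients add with square-root cancellation. The resulting margins are $1/\log n$ and $1/\sqrt{\log n}$ times the local scale, and the risk depends on their squares.

## 5 Conclusion

The worst-case ratio between the risk of the best averaging rule and the minimax risk in Lipschitz regression is $\Theta(\log^2n)$ over metric spaces and $\Theta(\log n)$ over Euclidean spaces. For arbitrary linear estimators on metric spaces, it lies between $c(\log n/\log\log n)^2$ and $C\log^2n$.

We have not closed this last gap. We also do not know whether linear estimators with signed weights lose an unbounded factor on Euclidean inputs. Finally, the rule in Theorem 1 depends on $\mu$ and is obtained by an existence argument, and computing it efficiently from unlabelled data remains open.
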